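# Largest Invariant Balls and Limits of Local Convergence for a Class of Derivative-Free Iterative Methods with Lipschitz Divided Differences

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how far the local convergence theorem of Regmi, Argyros, Shakhno and Yarmola for a six-parameter class of iterative methods can be improved. All radii are worst-case radii over real Banach spaces, equations and first-order divided differences with affine invariant Lipschitz constant $l$, under given bounds on the solution and the residual. The radius of the largest invariant ball of convergence is found in closed form for all values of the parameters. Periodic orbits in dimension five show that the radius of convergence of Kurchatov's method is exactly $1/(7l)$, and that the published radius $1/(2l_0+3l)$ cannot be enlarged for the whole class when $l_0=l$. In contrast, every Secant-like method strictly between the Newton and Secant methods has a radius of convergence strictly larger than Newton's radius $1/(3l)$. No translation invariant member has a radius above $(3-\sqrt5)/(2l)$.

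**Keywords:** iterative method; Banach space; divided difference; local convergence; optimal radius; Kurchatov method

**MSC:** 65J15; 65H10; 49M15

## 1. Introduction

Let $F$ map a real Banach space $X$ into itself. We consider the approximation of a solution $x_*$ of the equation

$$F(x)=0. \tag{1}$$

When derivatives are unavailable, the operator $F'(x_n)$ in Newton's method can be replaced by a divided difference, that is, by a value of a map $[\cdot,\cdot;F]:X\times X\to L(X,X)$ with $[u,v;F](u-v)=F(u)-F(v)$. Regmi, Argyros, Shakhno and Yarmola [1] studied the class

$$x_{n+1}=x_n-T_n^{-1}F(x_n),\qquad T_n=[G_n,H_n;F], \tag{2}$$

whose nodes depend on six real parameters:

$$G_n=ax_n+bx_{n-1}+cF(x_n),\qquad H_n=dx_n+px_{n-1}+qF(x_n).$$

We call a member *consistent* if $a+b=d+p=1$. These are the translation invariant members. They include the following methods, in which the unlisted parameters vanish:

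- Newton: $a=d=1$;
- Secant: $a=p=1$;
- Secant-like [2]: $a=1$, $d=1-p$, $0<p<1$;
- Kurchatov [3]: $a=2$, $b=-1$, $p=1$;
- Steffensen: $a=c=d=1$.

**Motivation.** Theorem 2 of [1] gives the radius $1/(2l_0+3l)$, where $l_0$ and $l$ are center-Lipschitz and Lipschitz constants. The same radius is assigned to all admitted members. Moreover, the hypotheses force $|a|+|b|+\lambda|c|\le1$, where $\lambda>0$ bounds the growth of $F$, and this excludes the Kurchatov and Steffensen methods. To compare the members, one needs to know where each of them can actually fail.

For Newton's method this is classical. Rheinboldt [4] and Traub and Woźniakowski [5] obtained the radius $2/(3K)$, where $K=2l$ is the Lipschitz constant of the normalized derivative, and a scalar two-cycle shows that it is sharp. Balls of convergence are also known for the Secant method [6], Secant-like methods [7] and Kurchatov-type methods [8,9]. The usual perturbation argument gives the sufficient radii $1/(3l)$ for the Secant and Secant-like methods and $1/(7l)$ for Kurchatov's method, and we do not claim their sufficiency as new. We know of no earlier matching example for Kurchatov's method, and of no earlier determination of the optimal ball for the class (2).

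**Novelty.** We work under the conditions (L) of Section 2, which use a single Lipschitz constant, and prove the following.

1. The largest invariant ball of convergence has the radius $R$ in (4), for all six parameters (Section 3).
2. For the Kurchatov and Secant methods, among others, $R$ is also the exact radius of convergence. One member admitted in [1] has a cycle on the boundary of the ball given there, with $l_0=l$ (Section 4).
3. For consistent members with $c=q=0$ and $b,p\le1$, the radius of convergence exceeds $R$ exactly when a node lies strictly between $x_{n-1}$ and $x_n$. Hence the Secant-like methods beat Newton's radius. No consistent member beats it by 15% or more (Section 5).

Section 6 contains examples, and Section 7 the conclusions.

## 2. Parameters and Auxiliary Results

Fix $l>0$, $\lambda>0$ and $\xi\ge0$. Let $U[x,r]$ denote a closed ball. For $r>0$, the conditions (L) are as follows.

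$(L_1)$ $F(x_*)=0$, $\|x_*\|\le\xi$, and $P=[x_*,x_*;F]$ is invertible.

$(L_2)$ For all $u,v,u',v'\in X$,
$$\|P^{-1}([u,v;F]-[u',v';F])\|\le l(\|u-u'\|+\|v-v'\|).$$

$(L_3)$ $\|F(x)\|\le\lambda r$ for all $x\in U[x_*,r]$.

Condition $(L_2)$ implies that $F'(x)=[x,x;F]$ exists. It also implies both divided difference conditions of [1, Section 4], with $l_0=l$. In place of $(L_3)$, the stronger condition

$$\|F(x)\|\le\lambda\|x-x_*\| \tag{3}$$

is used in [1]. Except for the example in Theorem 3(b), all our examples can be made to satisfy (3) on any prescribed bounded set.

Call $r$ *admissible* if, for every space, equation and divided difference satisfying (L), and for all $x_{-1},x_0\in U[x_*,r]$, method (2) is well defined and converges to $x_*$. The *radius of convergence* $r_c$ is the supremum of the admissible radii. The *invariant radius* $r_i$ is defined in the same way, with the further requirement that the iterates stay in $U[x_*,r]$, as in [1]. An empty supremum is zero. The two nodes can be interchanged, since $(u,v)\mapsto[v,u;F]$ also satisfies (L).

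Define

$$A=|a|+|d|,\quad B=|b|+|p|,\quad \beta=\lambda(|c|+|q|),\quad \gamma=|a+b-1|+|d+p-1|,$$

$$\tau(\theta)=\min\{a,d\}+\theta|a-d|,\qquad \omega=2\int_0^1|\tau(\theta)-\theta|\,d\theta,$$

$$N=\omega+B+\beta,\qquad S=A+B+\beta,\qquad M=N+S,\qquad \delta=\gamma\xi/r,$$

and

$$R=\frac{\max\{0,\,1-2l\gamma\xi\}}{lM}. \tag{4}$$

Since $\omega\ge|a+d-1|$, we have $M\ge1$. Consistent members satisfy $N\ge1$ and $S\ge2$.

We next normalize the problem. Maps $Q:X\to X$ and $D:X\times X\to L(X,X)$ form a *unit pair* if $Q(0)=0$, $D(0,0)=0$ and

$$D(u,v)(u-v)=Q(u)-Q(v),\qquad \|D(u,v)-D(u',v')\|\le\|u-u'\|+\|v-v'\|.$$

Then $\|D(u,v)\|\le\|u\|+\|v\|$ and $\|Q(y)\|\le\|y\|^2$. Every problem satisfying $(L_1)$ and $(L_2)$ has the form

$$F(x_*+ry)=rP(y+\varepsilon Q(y)),\qquad [x_*+ru,x_*+rv;F]=P(I+\varepsilon D(u,v)) \tag{5}$$

with a unit pair and $\varepsilon=lr$. Conversely, (5) defines such a problem for any unit pair, any invertible $P$, any $\|x_*\|\le\xi$ and any $0<\varepsilon\le lr$. If $\|P\|$ is small enough, then (3) holds on a prescribed bounded set.

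Put $z_n=(x_n-x_*)/r$ and $D_n=D(g_n,h_n)$, where

$$\begin{aligned} g_n&=az_n+bz_{n-1}+r^{-1}\big(cF(x_n)+(a+b-1)x_*\big),\\ h_n&=dz_n+pz_{n-1}+r^{-1}\big(qF(x_n)+(d+p-1)x_*\big).\end{aligned} \tag{6}$$

Method (2) becomes

$$(I+\varepsilon D_n)z_{n+1}=\varepsilon\big(D_nz_n-Q(z_n)\big). \tag{7}$$

For a scalar $C^1$ function we write $\psi[s,t]=\int_0^1\psi'(t+\theta(s-t))\,d\theta$. Let $\Psi$ be the set of functions $\psi:\mathbb R\to\mathbb R$ such that $\psi(0)=\psi'(0)=0$ and $\psi'$ is 2-Lipschitz. For these, $\psi[s,t]$ is 1-Lipschitz in each argument.

**Lemma 1.** *Every unit pair satisfies*

$$\|D(ay+u,dy+v)y-Q(y)\|\le(\omega\|y\|+\|u\|+\|v\|)\|y\|. \tag{8}$$

*Moreover, there is $\psi\in\Psi$ with $\psi[a,d]-\psi(1)=\omega$.*

**Proof.** The derivative $Q'(y)=D(y,y)$ is 2-Lipschitz. The divided difference identity gives, for real $s,s'$,

$$D(sy+w,s'y+w)y=\int_0^1Q'\big((s'+\theta(s-s'))y+w\big)y\,d\theta. \tag{9}$$

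Therefore
$$D(ay,dy)y-Q(y)=\int_0^1\big(Q'(\tau(\theta)y)-Q'(\theta y)\big)y\,d\theta.$$
This vector has norm at most $\omega\|y\|^2$, and (8) follows.

If $\tau(\theta)-\theta$ does not change sign on $[0,1]$, take $\psi(s)=\pm s^2$ with that sign. Otherwise $\tau(\theta)-s_0=|a-d|(\theta-s_0)$ for some $s_0\in(0,1)$, and we take
$$\psi'(s)=2\operatorname{sgn}(|a-d|-1)\,(|s-s_0|-s_0).$$
In both cases $\psi'(\tau(\theta))-\psi'(\theta)=2|\tau(\theta)-\theta|$. Integration completes the proof. □

Let $\ell_1^m$ be $\mathbb R^m$ with the norm $\sum|y_j|$ and the standard basis $e_1,\dots,e_m$. The norm of a matrix is then the largest norm of a column. Thus the Lipschitz condition for a unit pair holds if every column $D(u,v)e_j$ is 1-Lipschitz in each of the $2m$ scalar variables.

We use two kinds of *terms*, each consisting of a scalar function and a specified divided difference.

- For $i\ne j$, the term $\langle i,j\rangle$ is the function $y_iy_j$ with divided difference $w\mapsto u_iw_j+v_jw_i$. Its label is the ordered pair $(i,j)$.
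- For $\psi\in\Psi$, the term $\psi(y_j)$ has divided difference $w\mapsto\psi[u_j,v_j]w_j$. Its label is $(j,j)$.

The terms $\langle i,j\rangle$ and $\langle j,i\rangle$ have the same function but different divided differences. A formula for $Q$ written with terms specifies $D$ as well.

**Lemma 2.** *A sum of terms with distinct labels, each multiplied by a vector of norm at most one, is a unit pair on $\ell_1^m$.*

**Proof.** Each term satisfies the divided difference identity. Column $j$ depends on $u_i$ only through the term labelled $(i,j)$, and on $v_i$ only through the term labelled $(j,i)$. Each dependence is 1-Lipschitz. □

## 3. Local Convergence

**Theorem 1.** *Suppose that $0<r<R$ and conditions (L) hold. Then, for all $x_{-1},x_0\in U[x_*,r]$, method (2) is well defined, stays in $U[x_*,r]$ and converges to $x_*$.*

**Proof.** Let $\varepsilon=lr$. The inequality $r<R$ means that $\varepsilon(M+2\delta)<1$. Suppose that $\|z_{n-1}\|,\|z_n\|\le1$. By (6), (8) and $(L_3)$,
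$$\|D_n\|\le S+\delta,\qquad \|D_nz_n-Q(z_n)\|\le(N+\delta)\|z_n\|.$$
Hence $I+\varepsilon D_n$ is invertible, and (7) gives
$$\|z_{n+1}\|\le\frac{\varepsilon(N+\delta)}{1-\varepsilon(S+\delta)}\|z_n\|.$$
The factor is a constant less than one, so induction completes the proof. □

**Theorem 2.** *For every member and every $r>R$, there are a problem on $\ell_1^6$ satisfying (L) and points $x_{-1},x_0\in U[x_*,r]$ such that $T_0$ is singular or $x_1\notin U[x_*,r]$. Consequently $r_i=R$.*

**Proof.** We have $lr(M+2\delta)>1$. Choose $\lambda'\in(0,\lambda)$ so that
$$N'=\omega+B+\lambda'(|c|+|q|)+\delta,\qquad S'=A+B+\lambda'(|c|+|q|)+\delta$$
still satisfy $lr(N'+S')>1$. Put $\varepsilon=\min\{lr,1/S'\}$, with $1/0=\infty$. Take $x_*=\xi e_4$, $z_0=e_1$ and $z_{-1}=e_2$. For $0<\mu<\lambda'$, define
$$Pe_1=\lambda'e_3,\quad Pe_2=\mu e_2,\quad Pe_3=\mu e_1,\quad Pe_4=\mu e_4,\quad Pe_5=\mu e_6,\quad Pe_6=\mu e_5.$$

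The map $Q$ will take values in $\mathbb Re_5$. Then $\|P(y+\varepsilon Q(y))\|\le(\lambda'+\mu\varepsilon\|y\|)\|y\|$, so (3) holds on a prescribed bounded set if $\mu$ is small. By (6), the first five coordinates of $g_0$ and $h_0$ are
$$\big(a,\,b,\,c\lambda',\,(a+b-1)\xi/r,\,0\big),\qquad \big(d,\,p,\,q\lambda',\,(d+p-1)\xi/r,\,0\big).$$
Let $\alpha_i$ and $\alpha_i'$ be their respective signs, with $\operatorname{sgn}0=0$. With $\psi$ from Lemma 1, set

$$Q=\Big(\psi(y_1)+\sum_{i=2}^4\big(\alpha_i\langle i,1\rangle+\alpha_i'\langle1,i\rangle\big)-\sum_{i=1}^4\big(\alpha_i\langle i,5\rangle+\alpha_i'\langle5,i\rangle\big)\Big)e_5. \tag{10}$$

By Lemma 2 this is a unit pair. It does not involve the sixth coordinate, and
$$D_0e_1-Q(e_1)=N'e_5,\qquad D_0e_5=-S'e_5.$$
The range of $D_0$ lies in $\mathbb Re_5$, so $\det(I+\varepsilon D_0)=1-\varepsilon S'$. If $\varepsilon S'=1$, then $T_0$ is singular. Otherwise $\varepsilon=lr$, and (7) gives
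$$z_1=\frac{\varepsilon N'}{1-\varepsilon S'}e_5,\qquad \|z_1\|>1.\qquad\square$$

**Corollary 1.** *A consistent member has $r_i\le1/(3l)$. Up to interchanging the nodes, equality holds exactly for the Newton, Secant-like and Secant methods.*

**Proof.** We have $N\ge1$ and $S\ge2$. The equality $S=2$ means that $c=q=0$ and $b,p\in[0,1]$. In that case, assume $b\le p$. Then
$$\omega=2\int_0^1|d(1-\theta)-b\theta|\,d\theta\ge d-b,$$
with equality exactly when $b=0$. Hence $N=\omega+b+p$ equals one exactly when $b=0$. □

## 4. Periodic Orbits

An orbit that leaves a ball may still converge. To bound $r_c$, we make every step extremal. The difficulty is that the pair $z_{n-1},z_n$ enters two consecutive steps, first through the operator to be inverted and then through the right-hand side of (7). The following piecewise quadratic map meets both demands for Kurchatov's method.

Take indices modulo 5. Put $\varphi(t)=\max\{t,0\}^2$, $\Delta=u-v$, and
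$$W_j(y)=\varphi(y_{j-1}-y_j)-y_{j-1}^2,$$
$$E_j=\varphi[u_{j-1}-u_j,\,u_{j-1}-v_j],\qquad E_j'=u_j+v_j-\varphi[u_j-v_{j+1},\,v_j-v_{j+1}].$$

**Lemma 3.** *The following maps form a unit pair on $\ell_1^5$:*

$$Q(y)=\sum_{j=1}^5\Big(y_j^2e_{j+1}+\tfrac12W_j(y)(e_j-e_{j+1})\Big), \tag{11}$$

$$\begin{aligned}D(u,v)e_j={}&(u_j+v_j)e_{j+1}+\tfrac12E_j(e_{j+1}-e_j)+\tfrac12E_j'(e_{j+2}-e_{j+1})\\&+\Delta_{j-2}e_j-\Delta_{j-1}e_{j+1}+(\Delta_{j+1}-\Delta_{j+2})e_{j+2}.\end{aligned} \tag{12}$$

**Proof.** Both maps vanish at the origin. Multiply (12) by $\Delta_j$ and sum over $j$. The second line contributes nothing, because its coefficient of $e_k$ is
$$\Delta_k\Delta_{k-2}-\Delta_{k-1}\Delta_{k-2}+\Delta_{k-2}(\Delta_{k-1}-\Delta_k)=0.$$
Furthermore,
$$\begin{aligned}E_j\Delta_j&=\varphi(u_{j-1}-v_j)-\varphi(u_{j-1}-u_j),\\ E_{j-1}'\Delta_{j-1}&=u_{j-1}^2-v_{j-1}^2-\varphi(u_{j-1}-v_j)+\varphi(v_{j-1}-v_j).\end{aligned}$$
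These add up to $W_j(v)-W_j(u)$. Thus $D(u,v)\Delta=Q(u)-Q(v)$.

The difference quotients of $\varphi[s,t]$ in either argument lie in $[0,1]$. Those for a common shift of both arguments lie in $[0,2]$. Hence the difference quotients of column (12) have the following forms, with $\theta,\theta'\in[0,1]$:

- in $u_j$ or $v_j$: $\ \frac\theta2e_j+\big(1-\frac\theta2-\frac{\theta'}2\big)e_{j+1}+\frac{\theta'}2e_{j+2}$;
- in $u_{j-1}$: $\ -\theta e_j-(1-\theta)e_{j+1}$;
- in $v_{j+1}$: $\ -\theta e_{j+1}-(1-\theta)e_{j+2}$;
- in each of the other six variables: a basis vector or its negative.

All these vectors have norm one. □

**Theorem 3.** *Suppose that one of the following holds:*

*(a) $2l\gamma\xi\ge1$;*

*(b) the member is consistent, $b\le0$, $p\le0$ and $cq\ge0$;*

*(c) the member is consistent, $b\le0$, $p=1$ and $c=q=0$;*

*(d) $b=p=1$ and $a=d=c=q=0$.*

*Then, for every positive $r\ge R$, some problem satisfying (L) has a periodic orbit of (2) on the sphere $\|x-x_*\|=r$. Consequently $r_c=R$.*

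**Proof.** Except in case (b), let $P$ be a small positive multiple of $I$.

(a) On $\ell_1^2$, take $x_*=\xi e_2$, $\varepsilon=1/(2\delta)\le lr$ and
$$Q=-\big(\operatorname{sgn}(a+b-1)\langle2,1\rangle+\operatorname{sgn}(d+p-1)\langle1,2\rangle\big)e_1.$$
For $z_n=(-1)^ne_1$ we have $Q(z_n)=0$, $D_ne_1=-\delta e_1$ and $\det(I+\varepsilon D_n)=1/2$. Thus (7) holds.

In the remaining cases take $x_*=0$ and $\varepsilon=1/M\le lr$. It suffices to find a periodic sequence of unit vectors with

$$\|D_n\|\le S,\qquad D_nz_n-Q(z_n)=Nz_{n+1},\qquad D_nz_{n+1}=-Sz_{n+1}. \tag{13}$$

Indeed, $I+\varepsilon D_n$ is then invertible, and (7) holds because $1-\varepsilon S=\varepsilon N>0$. When $c=q=0$, the first relation in (13) follows from (6).

(b) We adapt the classical two-cycle of Newton's method. Here $a,d\ge1$, so $\omega=A-1$ and $N=S-1$. Take $X=\mathbb R$, $Q(y)=-y|y|$, $z_n=(-1)^n$ and $P=\pm\lambda/(1-\varepsilon)$, with the sign chosen so that $cP\ge0$ and $qP\ge0$.

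Since $\varepsilon\le1/3$, we have $|y+\varepsilon Q(y)|\le1-\varepsilon$ on $[-1,1]$, which gives $(L_3)$. The nodes are
$$g_n=(a+|b|+\lambda|c|)z_n,\qquad h_n=(d+|p|+\lambda|q|)z_n.$$
Hence $D_n=-S$, and (13) follows.

(c) Here $a=1-b\ge1$, $d=0$, $N=2a-1$ and $S=2a$. Use Lemma 3 with $z_n=e_n$. The nodes are $u=ae_n+be_{n-1}$ and $v=e_{n-1}$, so $\Delta=a(e_n-e_{n-1})$. Since $b\le0$,
$$E_n=\varphi[b-a,b]=0,\quad E_n'=a-\varphi[a,0]=0,\quad E_{n+1}=\varphi[a,a]=2a,\quad E_{n+1}'=0.$$
Formula (12) gives $D_ne_n=2ae_{n+1}$ and
$$D_ne_{n+1}=a(e_{n+2}-e_{n+1})-ae_{n+1}-ae_{n+2}=-2ae_{n+1}.$$
All $W_j(e_n)$ vanish, so $Q(e_n)=e_{n+1}$. This proves (13).

(d) Here $N=3$ and $S=2$. On $\ell_1^5$, take $z_n=e_n$ and
$$Q=\sum_{j=1}^5\big(-y_j^2+\langle j-1,j\rangle+\langle j,j-1\rangle-\langle j-1,j+1\rangle-\langle j+1,j-1\rangle\big)e_{j+1}.$$
The labels are distinct because $0,\pm1,\pm2$ are distinct modulo 5. Both nodes equal $e_{n-1}$. Therefore $D_ne_n=2e_{n+1}$, $D_ne_{n+1}=-2e_{n+1}$ and $Q(e_n)=-e_{n+1}$, which proves (13). □

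**Remark 1.** The member in (d) is Newton's method with the delayed derivative $F'(x_{n-1})$. It satisfies condition $(C_3)$ of [1]. For $r=1/(5l)$, the example satisfies all hypotheses of [1, Theorem 2] with $l_0=l$, on any prescribed bounded domain containing $U[x_*,r]$. Its cycle lies at distance exactly $1/(2l_0+3l)$ from $x_*$.

**Remark 2.** The example in (b) satisfies $(L_3)$, but it satisfies (3) only with $\lambda/(1-\varepsilon)$ in place of $\lambda$. For Steffensen's method, the exact value of $r_c$ is therefore asserted under $(L_3)$ only. The value of $r_i$ is the same under either condition.

## 5. Convergence beyond the Invariant Ball

If a node lies strictly between the last two iterates, consecutive steps cannot all be extremal. The next lemma isolates the obstruction.

**Lemma 4.** *Let the member be consistent, with $c=q=0$ and $b\le p\le1$. Suppose that $b$ or $p$ lies in $(0,1)$. Then there is $\kappa=\kappa(b,p)>0$ such that every unit pair on every Banach space satisfies*

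$$\|D(ay+bw,dy+pw)y-Q(y)-D(aw,dw)y\|\le(N+A-\kappa)\rho^2 \tag{14}$$

*whenever $\rho>0$ and $\|y\|,\|w\|\le\rho$.*

**Proof.** The hypotheses give $a\ge d\ge0$, $a>0$ and $p>0$. Let $\mathcal K$ be the set of real functions $\chi(s,t;s',t')$ on $\mathbb R^4$ that vanish at the origin, are 1-Lipschitz in each variable, and satisfy

$$\chi(s,t;s',t)=\int_0^1k(s'+\theta(s-s'),t)\,d\theta,\qquad k(s,t):=\chi(s,t;s,t). \tag{15}$$

The function $k$ is 2-Lipschitz in each variable. By the Arzelà–Ascoli theorem, $\mathcal K$ is compact for locally uniform convergence. Hence
$$J(\chi)=\chi(a,b;d,p)-\chi(1,0;0,0)-\chi(0,a;0,d)$$
attains its maximum on $\mathcal K$.

For a functional $\sigma\in X^*$ of norm at most one, (9) shows that
$$\chi(s,t;s',t')=\rho^{-2}\sigma\big(D(sy+tw,s'y+t'w)y\big)$$
belongs to $\mathcal K$. By the Hahn–Banach theorem, it suffices to prove $\max J<N+A$.

Now $J$ is the sum of the following three quantities:
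$$\begin{aligned}\chi(a,b;d,p)-\chi(a,0;d,0)&\le B,\\ \chi(a,0;d,0)-\chi(1,0;0,0)=\int_0^1\big(k(\tau(\theta),0)-k(\theta,0)\big)d\theta&\le\omega,\\ -\chi(0,a;0,d)&\le A.\end{aligned}$$
Suppose that $J=N+A$, so that all three are equalities. If a function is 1-Lipschitz in each variable and its increment between opposite corners of a rectangle is the sum of the two side lengths, then it is affine on that rectangle. Using this fact and continuity, we obtain

$$\chi(a,t;d,t')=\chi(a,0;d,0)+|t|+t'\qquad(t\text{ between }0\text{ and }b,\ 0\le t'\le p), \tag{16}$$

$$k(\tau(\theta),0)-k(\theta,0)=2|\tau(\theta)-\theta|\qquad(0\le\theta\le1), \tag{17}$$

$$\chi(0,t;0,t')=-t-t'\qquad(0\le t\le a,\ 0\le t'\le d). \tag{18}$$

*Case I: $b\le0$.* Then $0<d<1\le a$, and $\tau(\theta)>\theta$ for $0\le\theta<1$. By (17), the function $k(\cdot,0)$ has slope 2 on each interval $(\theta,\tau(\theta))$. These intervals cover $(0,a)$. Thus $k(s,0)=2s$ on $[0,a]$, and (15) gives $\chi(a,0;d,0)=a+d$. For $t=\min\{d,p\}>0$, relation (16) yields
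$$\chi(0,0;0,t)\ge\chi(a,0;d,t)-a-d=t.$$
This contradicts (18).

*Case II: $b>0$.* Put $t=\min\{a,b\}$, so that $0<t\le p$. By (15) and (16), the mean of $k(\tau(\theta),t)-k(\tau(\theta),0)$ over $[0,1]$ is $2t$. This continuous function is at most $2t$, so it equals $2t$ throughout. Taking $\theta=0$ here and in (17), we get $k(d,t)=2d+2t$. Hence $k(0,t)\ge2t$ and $\chi(0,t;0,0)\ge t$. This again contradicts (18). □

**Theorem 4.** *Let the member be consistent, with $c=q=0$ and $b,p\le1$. Then $r_c>R$ if $b$ or $p$ lies in $(0,1)$, and $r_c=R$ otherwise. In particular, every Secant-like method with $0<p<1$ has $r_c>1/(3l)$.*

**Proof.** Assume $b\le p$. If neither lies in $(0,1)$, then one of the cases (b)–(d) of Theorem 3 applies.

Otherwise, take $r>R$ close to $R$, so that $\varepsilon=lr$ is close to $1/M$. Define
$$\rho_0=1,\qquad \rho_{j+1}=\frac{\varepsilon N\rho_j^2}{1-\varepsilon S\rho_j}\quad(0\le j\le3),\qquad \rho=\rho_4.$$
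These numbers are well defined and nondecreasing, and they tend to one as $r\downarrow R$. By (7) and (8), the iterates $z_{-1},\dots,z_4$ exist and have norm at most $\rho$, for every problem and all starting points in $U[x_*,r]$.

Let $n\in\{0,1\}$. Adding two consecutive equations (7) gives
$$\varepsilon^{-1}(z_{n+1}+z_{n+2})=\big(D_nz_n-Q(z_n)\big)-D_{n+1}z_{n+2}+\big(D_{n+1}z_{n+1}-Q(z_{n+1})-D_nz_{n+1}\big).$$
The first two terms have norms at most $N\rho^2$ and $S\rho^2$. For the third, use (14) with $y=z_{n+1}$ and $w=z_n$, together with $\|D_n-D(az_n,dz_n)\|\le B\rho$. We obtain
$$\|z_{n+1}+z_{n+2}\|\le\varepsilon\rho^2(2M-\kappa).$$

One node of step $n+2$ equals $(1-t)z_{n+2}+tz_{n+1}$ with $t\in(0,1)$. With $m=\min\{t,1-t\}$, its norm is at most $m\|z_{n+1}+z_{n+2}\|+(1-2m)\rho$. The other node has norm at most $(S-1)\rho$. Therefore
$$\|D_{n+2}\|\le S_r:=(S-2m)\rho+m\varepsilon\rho^2(2M-\kappa).$$
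As $r\downarrow R$, we have $S_r\to S-m\kappa/M$. By (7) and (8),
$$\max\{\|z_3\|,\|z_4\|\}\le\frac{\varepsilon N\rho^2}{1-\varepsilon S_r}\longrightarrow\frac{N}{N+m\kappa/M}<1.$$

This bound does not depend on the problem or on the starting points. Hence there is $r>R$ for which $x_3$ and $x_4$ always lie at distance less than $R$ from $x_*$. Theorem 1, whose proof does not use $(L_3)$ when $c=q=0$, now gives convergence. □

The possible gain over Newton's radius is limited.

**Theorem 5.** *Every consistent member, with arbitrary $b,p,c,q$, satisfies*
$$r_c\le\frac{3-\sqrt5}{2l}<\frac{0.382}{l}.$$

**Proof.** Put $\varepsilon_0=(3-\sqrt5)/2$, so that $\varepsilon_0^2=(1-\varepsilon_0)(1-2\varepsilon_0)$. Let $lr\ge\varepsilon_0$ and $x_*=0$. We show that $r$ is not admissible.

Suppose first that $c=q=0$. Use the pair (10), with $z_0=e_1$, $z_{-1}=e_2$ and $P=\mu I$ for small $\mu>0$. If $\varepsilon_0S\ge1$, the choice $\varepsilon=1/S$ makes $T_0$ singular. Otherwise take $\varepsilon=\varepsilon_0$. Then $z_1=te_5$ with $t=\varepsilon N/(1-\varepsilon S)$, and $S\ge2$ gives

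$$\varepsilon t\ge N(1-\varepsilon). \tag{19}$$

We now add terms with unused labels and coefficients of norm at most one. They leave $D_0e_1$, $D_0e_5$ and $Q(e_1)$ unchanged. Since $\varepsilon\|D_0\|\le\varepsilon S<1$, they also leave $z_1$ unchanged.

*Case I: $\varepsilon t\ge1$.* Add $-(\varepsilon t)^{-1}y_5^2e_5$. Then $z_1+\varepsilon Q(z_1)=0$, so $x_1\ne x_*$ is another solution. All later iterates that exist equal $x_1$.

*Case II: $\varepsilon t<1$.* Then $N<2$ by (19). We claim that

$$\varepsilon(At+B)\ge AN(1-\varepsilon)+\varepsilon(2-A)\ge1. \tag{20}$$

The first inequality follows from (19) and $B\ge2-A$. If $A\ge1$, the middle expression is at least $A(1-2\varepsilon)+2\varepsilon\ge1$. If $A<1$, then $N\ge|a+d-1|+B\ge3-2A$, and so $A>1/2$. In this case $AN\ge A(3-2A)\ge1$ and $2-A\ge1$, which proves (20).

The next nodes are $g_1=ate_5+be_1$ and $h_1=dte_5+pe_1$. By (20) we may add
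$$-\frac{\operatorname{sgn}(a)\langle5,6\rangle+\operatorname{sgn}(b)\langle1,6\rangle+\operatorname{sgn}(d)\langle6,5\rangle+\operatorname{sgn}(p)\langle6,1\rangle}{\varepsilon(At+B)}\,e_6.$$
Then $\varepsilon D_1e_6=-e_6$, so $T_1$ is singular.

For arbitrary $c,q$, start from the example just built for the same $a,b,d,p$. On $\ell_1^{12}=\ell_1^6\oplus\ell_1^6$, let $Q$ and $D$ depend on and act on the first summand only, and put $P(y,y')=\mu(y',y)$. The iterates stay in the first summand, while their residuals lie in the second. Hence $cF(x_n)$ and $qF(x_n)$ do not affect $D_n$, and the same failure occurs. □

## 6. Numerical Examples

All values in this section are exact. Table 1 evaluates (4) and records the conclusions of Theorems 3 and 4.

**Table 1.** Worst-case radii under conditions (L), where $0<t<1$.

| Method | $(a,b,c;\,d,p,q)$ | $N$ | $S$ | $l\,r_i$ | $r_c$ |
|---|---|---|---|---|---|
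| Newton | $(1,0,0;\,1,0,0)$ | $1$ | $2$ | $1/3$ | $=r_i$ |
| Secant-like | $(1,0,0;\,1-t,t,0)$ | $1$ | $2$ | $1/3$ | $>r_i$ |
| Secant | $(1,0,0;\,0,1,0)$ | $1$ | $2$ | $1/3$ | $=r_i$ |
| Derivative at the midpoint | $(\frac12,\frac12,0;\,\frac12,\frac12,0)$ | $3/2$ | $2$ | $2/7$ | $>r_i$ |
| Delayed derivative | $(0,1,0;\,0,1,0)$ | $3$ | $2$ | $1/5$ | $=r_i$ |
| Symmetric Secant-like [9] | $(1+t,-t,0;\,1-t,t,0)$ | $1+2t$ | $2+2t$ | $1/(3+4t)$ | $>r_i$ |
| Kurchatov | $(2,-1,0;\,0,1,0)$ | $3$ | $4$ | $1/7$ | $=r_i$ |
| Steffensen | $(1,0,1;\,1,0,0)$ | $1+\lambda$ | $2+\lambda$ | $1/(3+2\lambda)$ | $=r_i$ |

To display the Kurchatov cycle, take $F(x)=x+Q(x)/7$ on $\ell_1^5$ with the pair (11) and (12). Then $l=1/7$ and $R=1$. For $x_{-1}=e_5$ and $x_0=e_1$,

$$T_0=\frac17\begin{pmatrix}7&0&0&-4&1/2\\4&3&0&0&7/4\\0&0&9&0&0\\0&0&0&7&0\\0&0&2&0&27/4\end{pmatrix},\qquad T_0(e_1-e_2)=e_1+\tfrac17e_2=F(e_1).$$

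Thus $x_1=e_2$, and by cyclic symmetry the orbit continues with $e_3,e_4,e_5,e_1,\dots$. By Theorem 1, every pair of starting points in the open unit ball gives convergence to $0$.

## 7. Conclusions

Under conditions (L), formula (4) gives the largest invariant ball of convergence for every member of (2). It is also the exact radius of convergence of the Newton, Secant, Kurchatov and Steffensen methods. The radius of [1] is sharp for the class as a whole when $l_0=l$. For the Secant-like methods, cancellation between consecutive steps gives
$$\frac1{3l}<r_c\le\frac{3-\sqrt5}{2l}.$$

We have not determined the exact value of $r_c$ for these methods, and the compactness argument in Lemma 4 gives no numerical margin. For members outside Theorems 3 and 4, we have not decided whether $r_c=R$. A particular norm, or a particular formula for the divided difference, may allow larger radii than the worst-case values found here.
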